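# When Cyclic and Axiomatic Proofs Coincide in Hoare Logic and its Reverse

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine for which assertion languages the cyclic and axiomatic systems for Hoare logic and reverse Hoare logic prove the same triples. We treat deterministic while programs over any first-order expansion of $(\mathbb N,+)$, with an oracle for entailment and with all definable functions available as expressions. The cyclic systems are those of Brotherston, Le, Desai and Oda, with disjunction and existential rules and with traces checked by the oracle.

For partial correctness the two systems always agree. For total correctness they agree exactly when every recurrence $g(0)=0$, $g(n+1)\ge f(g(n))$ with $f$ definable has a definable solution. Otherwise, cyclic proofs are stronger than lexicographic termination measures of any fixed length. For total reverse Hoare logic, with the usual backward variant rule, the systems agree exactly when the same recurrences can be solved with equality, that is, when multiplication is definable. Otherwise neither system contains the other. The two conditions differ, since the first holds in a decidable language.

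## 1 Introduction

A Hoare triple $\{P\}\,C\,\{Q\}$ limits what a program can do: runs of $C$ from $P$ end only in $Q$. A reverse triple $[P]\,C\,[Q]$ certifies what it can do: every state in $Q$ is the result of some run from $P$ [10, 15]. An axiomatic proof of either kind of triple supplies an invariant for each loop and, in the total logics, a numerical measure. A cyclic proof unfolds loops, links repeated judgements together, and justifies the cycles by infinite descent.

Brotherston, Le, Desai and Oda [6] develop both styles for both logics and give translations from axiomatic to cyclic proofs. They are motivated by the difficulty of finding invariants and measures. This raises the question of whether a cyclic proof can succeed where no suitable invariant or measure exists. It is the counterpart, for program logics, of the question of Brotherston and Simpson about induction and cyclic proof [7].

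If assertions may use all of arithmetic, the answer is no, because the axiomatic systems are then relatively complete. Automated tools, however, prefer weak assertion languages with decidable entailment, to which completeness theorems in the style of Cook [8] do not apply.

We answer the question for every assertion language containing addition. The answer depends on two conditions:

- **(It≥)** For every definable $f:\mathbb N\to\mathbb N$ there is a definable $g$ with $g(0)=0$ and $g(n+1)\ge f(g(n))$ for all $n$.
- **(It=)** For every definable $f:\mathbb N\to\mathbb N$ there is a definable $g$ with $g(0)=0$ and $g(n+1)=f(g(n))$ for all $n$.

Write PHL and THL for partial and total Hoare logic, and PRHL and TRHL for their reverse versions.

**Theorem 1.1.** *Let $\mathcal M$ be a first-order expansion of $(\mathbb N,+)$. Take programs and proof systems over $\mathcal M$ as defined in Sections 2–5.*

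1. *The axiomatic and cyclic systems for PHL prove the same triples.*
2. *Every triple provable in THL has a cyclic proof. If $\mathcal M$ satisfies (It≥), the converse holds. If it does not, then for every $k\geq1$ some triple has a cyclic proof but no axiomatic proof with lexicographic measures in $\mathbb N^k$.*
3. *$\mathcal M$ satisfies (It=) iff it defines multiplication. In that case both systems for TRHL prove exactly the valid triples. Otherwise each proves a triple that the other does not.*
4. *Some $\mathcal M$ with a decidable theory satisfies (It≥).*

| Assertion language | Example | PHL | THL | TRHL |
|---|---|---|---|---|
| (It≥) fails | Presburger or Büchi arithmetic | equal | cyclic stronger | incomparable |
| (It≥) holds, (It=) fails | Section 6 | equal | equal | incomparable |
| (It=) holds | $(\mathbb N,+,\times)$ | equal | equal | equal |

*Figure 1. Axiomatic against cyclic provability.*

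Thus cycles can be eliminated from total correctness proofs within a decidable language. In the reverse logic, no decidable language admits a translation in *either* direction. This failure cannot be repaired by adding sound loop rules or by using another sound trace condition, and it extends to PRHL (Corollary 5.7).

Section 2 fixes the programming language and Section 3 the axiomatic systems. Section 4 proves parts 1 and 2 of the theorem, Section 5 proves part 3, and Section 6 proves part 4. Section 7 discusses related work and concludes.

## 2 Programming language

An *assertion language* $\mathcal M$ is a first-order structure expanding $(\mathbb N,+)$. "Definable" means first-order definable in $\mathcal M$. So that nothing depends on the choice of signature, every definable function is given a symbol. *Expressions* $E$ are terms, *Boolean conditions* $B$ are quantifier-free formulas, and *assertions* are formulas. Subtraction in terms is truncated at $0$. A *state* $\sigma$ maps variables to $\mathbb N$, and $P\models Q$ means that every state satisfying $P$ satisfies $Q$.

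A *program* is a finite list of commands of the forms
$$x:=E,\qquad \mathtt{if}\ B\ \mathtt{then}\ C_1\ \mathtt{else}\ C_2,\qquad \mathtt{while}\ B\ \mathtt{do}\ C,$$
where $C,C_1,C_2$ are programs. We write $;$ for concatenation, $\mathtt{skip}$ for the empty list and $fv(C)$ for the variables of $C$. The step relation $\to$ is deterministic:

- $\langle x:=E;D,\sigma\rangle$ steps to $\langle D,\sigma[x\mapsto E(\sigma)]\rangle$.
- $\langle \mathtt{if}\ B\ \mathtt{then}\ C_1\ \mathtt{else}\ C_2;D,\sigma\rangle$ steps to $\langle C_1;D,\sigma\rangle$ if $\sigma\models B$, and to $\langle C_2;D,\sigma\rangle$ otherwise.
- For $W=\mathtt{while}\ B\ \mathtt{do}\ C$, the configuration $\langle W;D,\sigma\rangle$ steps to $\langle C;W;D,\sigma\rangle$ if $\sigma\models B$, and to $\langle D,\sigma\rangle$ otherwise.

The *residuals* of $C$ are the finitely many programs obtained from $C$ by zero or more of these rewritings, ignoring the state. We put
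$$sp(P,x:=E)\;=\;\exists x'.\ P[x'/x]\wedge x=E[x'/x].$$

For $f:\mathbb N\to\mathbb N$ let $f^+(n)=n+1+\max_{m\le n}f(m)$. This function is strictly increasing, exceeds both $f$ and the identity, and is definable if $f$ is. We take $\max\emptyset=0$.

**Lemma 2.1.** *The following are equivalent: (It=) holds; squaring is definable; multiplication is definable.*

*Proof.* Assume (It=). Taking $f(x)=2x+1$ defines $2^n-1$. So the injection $\pi(a,b)=2^{a+b+1}+2^a-3$ is definable, and $\pi(0,0)=0$. Now let $f(\pi(a,b))=\pi(a+1,b+2a+1)$, with $f=0$ elsewhere. Then $g(n)=\pi(n,n^2)$, so squaring is definable.

Squaring gives multiplication through $(x+y)^2=x^2+2xy+y^2$. Multiplication gives (It=) by Gödel's coding of finite sequences. ∎

## 3 Hoare logic and reverse Hoare logic

**Definition 3.1 (Validity [6]).** Let $\mathsf{post}(C)(P)$ be the set of final states of runs of $C$ from states satisfying $P$.

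- $\{P\}C\{Q\}$ is valid in PHL if every state in $\mathsf{post}(C)(P)$ satisfies $Q$. It is valid in THL if, in addition, every run from $P$ terminates.
- $[P]C[Q]$ is valid in TRHL if every state satisfying $Q$ lies in $\mathsf{post}(C)(P)$. It is valid in PRHL if this holds or some run from $P$ diverges.

### 3.1 Provability in Hoare logic

The axioms are $\{P\}\mathtt{skip}\{P\}$ and $\{P\}\,x:=E\,\{sp(P,x:=E)\}$. There are the usual rules for consequence, conditionals and sequencing of non-empty programs. For $k\ge1$, the system $\mathrm{THL}_k$ has the loop rule
$$\frac{\{P\wedge B\wedge \bar t=\bar n\}\ C\ \{P\wedge \bar t<\bar n\}}{\{P\}\ \mathtt{while}\ B\ \mathtt{do}\ C\ \{P\wedge\neg B\}}$$
where $\bar t$ is a $k$-tuple of terms, $\bar n$ is fresh, and $<$ is lexicographic. The system THL of [6] is $\mathrm{THL}_1$. The system PHL omits the conjuncts involving $\bar t$.

### 3.2 Provability in reverse Hoare logic

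The *structural rules* are
$$\frac{P\models P'\quad [P]C[Q]\quad Q'\models Q}{[P']C[Q']}\,(\models)\qquad\frac{[P_1]C[Q_1]\quad[P_2]C[Q_2]}{[P_1\vee P_2]\,C\,[Q_1\vee Q_2]}\,(\mathrm{Disj})$$
$$\frac{[P]C[Q]}{[P[\bar t/\bar z]]\ C\ [Q[\bar t/\bar z]]}\,(\mathrm{Sub})\qquad\frac{[P]C[Q]}{[\exists z.P]\,C\,[\exists z.Q]}\,(\exists)$$
where $z$, $\bar z$ and the variables of $\bar t$ lie outside $fv(C)$.

The axiomatic system for TRHL adds the two axioms and the sequencing rule of Section 3.1, written with square brackets. It infers $[P]\,\mathtt{if}\ B\ \mathtt{then}\ C_1\ \mathtt{else}\ C_2\,[Q]$ from either $[P\wedge B]C_1[Q]$ or $[P\wedge\neg B]C_2[Q]$. For loops it has the backward variant rule of [10, 15], with $n$ not occurring in the loop:
$$\frac{[A(n)\wedge B]\ C\ [A(n+1)]}{[A(0)]\ \mathtt{while}\ B\ \mathtt{do}\ C\ [\neg B\wedge\exists n.A(n)]}\,(\mathrm{RInv})$$

All these axiomatic systems are sound, by the standard arguments.

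**Remark 3.2.** The reverse loop rules displayed in [6] conclude $[P]\,\mathtt{while}\ B\ \mathtt{do}\ C\,[P\wedge\neg B]$, which is witnessed by zero iterations. We use (RInv) because it underlies both the completeness result cited there and Example 3.9 there. The rule $(\exists)$ and the quantifier in $sp$ make explicit the existential treatment of fresh variables in the derivations of [6].

## 4 Cyclic proofs in Hoare logic

The *symbolic successors* of a pair (assertion, program) are as follows, where $W=\mathtt{while}\ B\ \mathtt{do}\ C$.

| Pair | Successors |
|---|---|
| $(P,\ x:=E;D)$ | $(sp(P,x:=E),\ D)$ |
| $(P,\ \mathtt{if}\ B\ \mathtt{then}\ C_1\ \mathtt{else}\ C_2;D)$ | $(P\wedge B,\ C_1;D)$ and $(P\wedge\neg B,\ C_2;D)$ |
| $(P,\ W;D)$ | $(P\wedge B,\ C;W;D)$ and $(P\wedge\neg B,\ D)$ |

The cyclic system has the axiom $\{P\}\mathtt{skip}\{P\}$. Its structural rules are Hoare's rule of consequence and (Disj), (Sub), $(\exists)$ written with braces. Its *symbolic execution* rule infers $\{P\}D\{Q\}$, for $D\ne\mathtt{skip}$, from the triples $\{P'\}D'\{Q\}$ for all successors $(P',D')$ of $(P,D)$.

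**Definition 4.1 (Pre-proof, move).** A *pre-proof* is a finite derivation in which each leaf that is not an axiom (a *bud*) is identified with an interior node carrying the same triple (its *companion*). Edges lead from conclusions to premises. We write $\{P_v\}C_v\{Q_v\}$ for the triple at node $v$.

A *position* is a pair $(v,\sigma)$ with $\sigma\models P_v$. A *move* leads from a position $(v,\sigma)$ along an edge to a position $(v',\sigma')$, where:

- $\sigma'=\sigma[x\mapsto E(\sigma)]$ at the symbolic execution of $x:=E$;
- $\sigma'=\sigma[\bar z\mapsto\bar t(\sigma)]$ at (Sub);
- $\sigma'$ differs from $\sigma$ at most on $z$ at $(\exists)$;
- $\sigma'=\sigma$ otherwise.

**Definition 4.2 (Trace, cyclic proof).** Equip a pre-proof with a finite set of terms. A *trace* along a path $v_0,v_1,\dots$ is a sequence $t_0,t_1,\dots$ of these terms such that $t_{i+1}(\sigma')\le t_i(\sigma)$ for every move from $(v_i,\sigma)$ to $(v_{i+1},\sigma')$. It *progresses* at $i$ if the inequality is strict for every such move. Consider two conditions:

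- **(S)** Every infinite path contains infinitely many symbolic execution steps.
- **(T)** Every infinite path has a tail with a trace that progresses infinitely often.

The pre-proof is a *cyclic proof in PHL* if (S) holds, and *in THL* if both hold.

The inequalities in this definition are entailments. In [6, 18] they are ensured by syntactic side conditions.

### 4.1 Proof translation

We pass between the two styles through annotations in the manner of Floyd [12].

**Definition 4.3 (Certificate).** Assign to each residual $D$ of $C$ an assertion $I_D$ and a $k$-tuple of terms $r_D$. This family is *inductive* if, whenever $\sigma\models I_D$ and $\langle D,\sigma\rangle\to\langle D',\sigma'\rangle$, we have $\sigma'\models I_{D'}$ and $r_{D'}(\sigma')<r_D(\sigma)$. It is a *certificate of dimension $k$* for $\{P\}C\{Q\}$ if also $P\models I_C$ and $I_{\mathtt{skip}}\models Q$. A *partial certificate* omits the $r_D$.

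We need the following theorem on size-change termination. See also [1, §1] for its statement.

**Theorem 4.4 (Lee [14]).** *Consider a finite graph with finitely many $\mathbb N$-valued parameters at each node. Let each edge carry constraints $p\ge p'$ or $p>p'$ between parameters of its source and its target. Suppose that along some tail of every infinite path there is a chain of constraints with infinitely many strict ones. Then the nodes can be assigned expressions $\min(\max S_1,\dots,\max S_l)$ whose value decreases on every transition satisfying the constraints of an edge. Here the $S_i$ are finite sets of lexicographically ordered tuples of parameters and constants.*

Apply this to a cyclic proof in THL, with the trace terms as parameters, and pad the tuples to a common length $k$. We obtain a definable function $\rho$ from positions to $\mathbb N^k$ that decreases at every move.

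**Lemma 4.5.** *A triple with a cyclic proof in THL (resp. PHL) has a certificate (resp. a partial certificate).*

*Proof.* Let $\{P\}C\{Q\}$ be the root, and restrict states to the finitely many variables involved. Say that a position $(v,\sigma)$ *covers* $\langle D,\tau\rangle$ if:

- $C_v=D$, and $\sigma$ and $\tau$ agree on $fv(D)$;
- for every assignment $w$ of values to $fv(D)$, $\sigma[w]\models Q_v$ implies $\tau[w]\models Q$.

This relation is definable. Let $I_D$ hold of $\tau$ iff some position covers $\langle D,\tau\rangle$. In the total case let $r_D(\tau)$ be the least value of $\rho$ on a covering position, or $\bar 0$ if there is none. The root shows that $P\models I_C$. Now suppose that $(v,\sigma)$ covers $\langle D,\tau\rangle$.

**Case structural rule:** There is a move from $(v,\sigma)$ to some $(v',\sigma')$. By the side conditions, $\sigma'$ agrees with $\sigma$ on $fv(D)$, and $\sigma'[w]\models Q_{v'}$ implies $\sigma[w]\models Q_v$. So $(v',\sigma')$ covers the same configuration.

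**Case symbolic execution:** Let $\langle D,\tau\rangle\to\langle D',\tau'\rangle$. The step from $\langle D,\sigma\rangle$ takes the same branch and makes the same update, which gives a move to some $(v',\sigma')$. Since $fv(D')\subseteq fv(D)$ and $Q_{v'}=Q_v$, this position covers $\langle D',\tau'\rangle$.

**Case axiom:** Here $D=\mathtt{skip}$ and $\sigma\models P_v=Q_v$, so $\tau\models Q$.

By (S), the first case cannot repeat forever. Hence $I_{\mathtt{skip}}\models Q$, and every step from a covered configuration is matched by a non-empty sequence of moves. Starting from a covering position of least rank shows that $r$ decreases. ∎

**Lemma 4.6.** *A triple with a certificate of dimension $k$ is provable in $\mathrm{THL}_k$. A triple with a partial certificate is provable in PHL.*

*Proof.* We show by induction on $S$, for all inductive families at once, that $\{I_{S;D}\}\,S\,\{I_D\}$ is provable whenever $S;D$ is a residual. Only the case $S=\mathtt{while}\ B\ \mathtt{do}\ S'$ is not immediate.

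For fresh $\bar n$, the family $(I_{D'}\wedge r_{D'}<\bar n,\ r_{D'})_{D'}$ is inductive. So the induction hypothesis gives
$$\{I_{S';S;D}\wedge r_{S';S;D}<\bar n\}\ S'\ \{I_{S;D}\wedge r_{S;D}<\bar n\}.$$
This precondition follows from $I_{S;D}\wedge B\wedge r_{S;D}=\bar n$. Apply the loop rule, and use $I_{S;D}\wedge\neg B\models I_D$. In the partial case, erase the ranks. ∎

**Theorem 4.7.** *A triple has a cyclic proof in PHL iff it is provable in PHL. It has a cyclic proof in THL iff it is provable in $\mathrm{THL}_k$ for some $k$.*

*Proof.* The two lemmas give the forward directions. For the converses we follow [6, Lemma 4.8]. By induction on a proof of $\{P\}C\{Q\}$ we build, for all $D$ and $R$, a derivation of $\{P\}C;D\{R\}$ with back-links whose open leaves are all $\{Q\}D\{R\}$. Assignments and conditionals become symbolic execution steps, consequence remains consequence, and sequencing stacks two derivations.

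For a loop $W$ with invariant $P$ and measure $\bar t$, rename $\bar n$ to be new to the whole construction. From the root $v$, labelled $\{P\}W;D\{R\}$, pass to $\{P\wedge\bar t=\bar n\}W;D\{R\}$ by consequence and $(\exists)$. Then unfold the loop. The exit branch yields the required open leaf. In the other branch, the induction hypothesis yields leaves $\{P\wedge\bar t<\bar n\}W;D\{R\}$. Split these by (Disj) according to the first index $j$ with $t_j\ne n_j$, weaken the preconditions to $P$, and link back to $v$. In the partial case simply unfold and link back.

Every cycle contains an unfolding, so (S) holds. For (T), take an infinite path. Let $v$ be the companion nearest the root that it visits infinitely often, and let $j$ be the least index among the buds of $v$ that it uses infinitely often. On a tail, follow $t_j$ at $v$, then $n_j$ through the body, then $t_j$ again at the bud. This trace progresses infinitely often. ∎

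### 4.2 Collapse of termination measures

**Lemma 4.8.** *Assume (It≥). Let $X\subseteq\mathbb N^d$ be definable, and let $s\mapsto s'$ be a definable partial function on $X$. If a definable map $(a,b):X\to\mathbb N^2$ decreases lexicographically from each $s$ to $s'$, then some definable map $X\to\mathbb N$ decreases from each $s$ to $s'$.*

*Proof.* We first claim that for every definable finite-to-one $u:X\to\mathbb N$ there is a definable, non-decreasing, unbounded $L$ with
$$L(u(s'))\le L(u(s))+1.$$
Let $f(n)=\max\{u(s'):u(s)=n\}$, and take $g$ from (It≥) for $f^+$. Then $g$ is strictly increasing. Put $L(n)=\min\{i:g(i)\ge n\}$. If $u(s)\le g(i)$ then $u(s')\le f^+(g(i))\le g(i+1)$, which proves the claim.

Apply the claim to the sum $u$ of the coordinates, obtaining $L_1$, and put $p=L_1(u)+2b$. Then $p$ is finite-to-one, and it decreases on steps that leave $a$ unchanged.

Apply the claim to $p$, obtaining $L_2$, and put $q=L_2(p)+2a$. If $a$ decreases then so does $q$. Otherwise $p$ decreases and $q$ does not increase. So $(q,p)$ decreases lexicographically.

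Since $q$ is finite-to-one, $e(n)=\max\{p(s):q(s)=n\}$ is a definable function. Take $g$ from (It≥) for $e^+$. Then $g(n)\ge n$, and hence $g(n+1)>g(n)+e(n)$. It follows that $g(q)+p$ decreases at every step. ∎

**Theorem 4.9 (Collapse).** *If (It≥) holds, every triple with a cyclic proof in THL is provable in $\mathrm{THL}_1$.*

*Proof.* By Lemma 4.5 there is a certificate, of dimension $k$ say. Code the configurations $\langle D,\sigma\rangle$ with $\sigma\models I_D$ as tuples. If $k\ge2$, apply Lemma 4.8 to the last two components of the rank and to the steps that leave the other components unchanged. This gives a certificate of dimension $k-1$. Repeat down to dimension $1$ and use Lemma 4.6. ∎

### 4.3 Separation

**Example 4.10.** Let $f$ be definable and strictly increasing, with $f(n)>n$. Let $C_k$ be the following program.

```
while a_0 + ... + a_k > 0 do
  n := f(n);
  if a_0 > 0 then a_0 := a_0 - 1
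  else if a_1 > 0 then (a_1 := a_1 - 1; a_0 := n)
  ...
  else (a_k := a_k - 1; a_{k-1} := n; ...; a_0 := n)
```

The triple $\{\mathit{true}\}C_k\{\mathit{true}\}$ has a cyclic proof: execute one iteration symbolically, weaken to $\mathit{true}$, and link back. On an infinite path, follow $a_i$ for the largest $i$ whose branch is taken infinitely often. The triple is also provable in $\mathrm{THL}_{k+1}$, with measure $(a_k,\dots,a_0)$.

An arbitrary $\mathcal M$ may define functions that grow far faster than the running time of $C_k$, so comparing growth rates will not exclude a shorter measure. Instead we show that a shorter measure would solve the recurrence for $f$.

**Lemma 4.11.** *Let $f$ be as in Example 4.10. Let $h:\mathbb N^2\to\mathbb N$ be definable and non-decreasing in both arguments, with $h(a+1,n)\ge h(a,f(n))$. If $h(0,\cdot)$ is unbounded, then some definable $g$ satisfies $g(0)=0$ and $g(i+1)\ge f(g(i))$.*

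*Proof.* Put $d_v(n)=\min\{a:h(a,n)>v\}$. This exists because $h(a,n)\ge h(0,f^a(n))$. It is non-increasing in $n$, and
$$d_v(n)\le d_v(f(n))+1\le d_v(n+1)+1.$$
Thus $0\le d_v(0)-d_v(n)\le n$, and we may define
$$L(n)=\max_v\,\bigl(d_v(0)-d_v(n)\bigr).$$
The function $L$ is definable and non-decreasing, with $L(0)=0$ and $L(n+1)\le L(f(n))\le L(n)+1$.

It is also unbounded. For $v=h(j,0)$ we have $d_v(0)>j$, whereas $d_v(n)=0$ once $h(0,n)>v$. So $L$ is onto, and we put $g(i)=\min\{n:L(n)=2i\}$. Then $L(f(g(i)))\le2i+1<L(g(i+1))$, whence $f(g(i))<g(i+1)$. ∎

**Theorem 4.12 (Separation).** *If (It≥) fails, then for every $k\ge1$ some triple has a cyclic proof in THL and a proof in $\mathrm{THL}_{k+1}$, but no proof in $\mathrm{THL}_k$.*

*Proof.* If (It≥) fails for $f$, it fails for $f^+$. So assume that it fails for an $f$ as in Example 4.10, and suppose that $\{\mathit{true}\}C_k\{\mathit{true}\}$ is provable in $\mathrm{THL}_k$. The proof ends with the loop rule, followed only by consequence, so its invariant holds in all states. Set the variables outside $C_k$ to $0$ in its measure. We obtain a definable map $\rho_0$ from tuples $(a_k,\dots,a_0;n)$ to $\mathbb N^k$ that decreases at every iteration.

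Let $\rho(s)$ be the least value of $\rho_0$ on tuples componentwise above or equal to $s$. Then $\rho$ is definable, and *monotone* from the componentwise order to the lexicographic order. We claim that
$$\rho(\bar u,a+1,0,\dots,0;\,n)\;>\;\rho(\bar u,a,f(n),\dots,f(n);\,f(n))\tag{1}$$
whichever counter $a_i$ the entry $a+1$ occupies.

To see this, start from any tuple above the left argument. The program exhausts the counters below $a_i$, leaving the other counters unchanged. It then decrements $a_i$ and resets the lower counters. The resulting tuple lies above the right argument, and $\rho_0$ has decreased. This proves (1).

We now show by induction on $k\ge0$ that no definable monotone $\rho:\mathbb N^{k+2}\to\mathbb N^k$ satisfies (1).

**Case $k=0$:** The set $\mathbb N^0$ has one element, so (1) is impossible.

**Case $k\ge1$:** Let $\rho_1$ be the first component of $\rho$, and put $h(a,n)=\rho_1(1,0,\dots,0,a;n)$. This is monotone, and (1) for $a_0$ gives $h(a+1,n)\ge h(a,f(n))$. By Lemma 4.11 and the choice of $f$, the function $h(0,\cdot)$ is bounded. By (1) for $a_k$,
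$$\rho_1(0,f(n),\dots,f(n);f(n))\le h(0,n).$$
So $\rho_1$ is bounded on tuples with $a_k=0$. Being monotone, it is constant on those whose other entries are all at least some $c$.

Let $\rho'(\bar b;n)$ consist of the last $k-1$ components of $\rho(0,\bar b+c;n+c)$, where $c$ is added to every entry of $\bar b$. Then $\rho'$ is definable and monotone. Since $f(n+c)\ge f(n)+c$, we have
$$\begin{aligned}
\rho(0,\bar u+c,\,a+1+c,\,c,\dots,c;\,n+c)&\ge\rho(0,\bar u+c,\,a+c+1,\,0,\dots,0;\,n+c)\\
&>\rho(0,\bar u+c,\,a+c,\,f(n+c),\dots,f(n+c);\,f(n+c))\\
&\ge\rho(0,\bar u+c,\,a+c,\,f(n)+c,\dots,f(n)+c;\,f(n)+c).
\end{aligned}$$
The two ends have the same first component. So $\rho'$ satisfies (1), contrary to the induction hypothesis. ∎

Theorems 4.7, 4.9 and 4.12 prove parts 1 and 2 of Theorem 1.1. Neither Example 4.10 nor the translations of PHL and $\mathrm{THL}_1$ use (Disj). So those parts also hold when that rule is omitted from the Hoare system, as it is in [6].

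## 5 Cyclic proofs in reverse Hoare logic

The cyclic system has the axiom $[P]\mathtt{skip}[P]$ and the structural rules of Section 3.2. Its symbolic execution rule infers $[P]D[Q]$ from $[P']D'[Q]$ for *any one* successor $(P',D')$ of $(P,D)$.

A counterexample to a reverse triple is a final state. Accordingly, a *position* is now a pair $(v,\sigma)$ with $\sigma\models Q_v$. *Moves* are as in Definition 4.1, except that assignments leave $\sigma$ unchanged. Every position at a node other than an axiom has a move. Traces are as in Definition 4.2, and a *cyclic proof in TRHL* is a pre-proof satisfying (S) and (T).

**Proposition 5.1 (Soundness).** *Every triple in a cyclic proof in TRHL is valid.*

*Proof.* Call a position $(v,\sigma)$ *bad* if $\sigma\notin\mathsf{post}(C_v)(P_v)$. Axioms have no bad positions. Every move from a bad position leads to a bad position, because a run witnessing the target yields a run witnessing the source. For symbolic execution, prefix one step. For (Sub) and $(\exists)$, restore the old values of the affected variables, which the program does not use. In the other cases keep the run.

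A bad position would therefore start an infinite sequence of moves. By (T) this would give an infinite descent in $\mathbb N$. ∎

Cyclic reverse proofs can exploit the *over*-approximating invariants of Hoare logic. They do so by running a copy of the program in logical variables.

**Lemma 5.2 (Proof translation).** *Let $\bar x$ list $fv(C)$ and let $\bar y$ be disjoint from $\bar x$. If $\{A\}\,C\,\{\bar x=\bar y\}$ has a certificate, then $[A]\,C\,[\bar x=\bar y\wedge\exists\bar x.A]$ has a cyclic proof in TRHL.*

*Proof.* Let $(I_D,r_D)$ be the certificate. Take fresh variables $\bar z,e$, and write $(\cdot)^\circ$ for the substitution $[\bar z/\bar x]$. For each residual $D$ let $J_D$ be the triple
$$[\bar x=\bar z\wedge e=1]\ D\ [\bar x=\bar y\wedge e=1\wedge I_D^\circ].$$

**Case $D=\mathtt{skip}$:** The postcondition entails the precondition, so $J_D$ follows from the axiom.

**Case $D\ne\mathtt{skip}$:** Each way in which $D$ can step has a condition $B$ (true for an assignment), a target $D'$, and terms $\bar E$ for the new values of $\bar x$. For each such way and each index $j$, let $G$ assert $I_D\wedge B$ and that $r_{D'}[\bar E/\bar x]$ first differs from $r_D$ in component $j$. Then $I_D$ is equivalent to the disjunction of these assertions $G$.

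In $J_{D'}$, substitute $\bar E^\circ$ for $\bar z$, and the term "$e$ if $G^\circ$, else $0$" for $e$. As $G\models I_{D'}[\bar E/\bar x]$, the result is equivalent to
$$[\bar x=\bar E^\circ\wedge e=1\wedge G^\circ]\ D'\ [\bar x=\bar y\wedge e=1\wedge G^\circ].$$
Consequence and one symbolic execution step give
$$[\bar x=\bar z\wedge e=1]\ D\ [\bar x=\bar y\wedge e=1\wedge G^\circ].$$
Combining these triples by (Disj) and consequence gives $J_D$.

Unfold these derivations from $J_C$, linking back at repetitions. The resulting pre-proof satisfies (S). States change only at (Sub), where $G^\circ$ holds. There, component $j$ of $r^\circ$ decreases and the earlier components are preserved. So the least $j$ that occurs infinitely often on a path supplies the trace required by (T).

Finally, substitute "$1$ if $A^\circ$, else $0$" for $e$ in $J_C$. Since $A\models I_C$, we obtain $[\bar x=\bar z\wedge A^\circ]\,C\,[\bar x=\bar y\wedge A^\circ]$. Quantify $\bar z$ by $(\exists)$. ∎

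**Proposition 5.3 (Relative completeness).** *If multiplication is definable, both systems for TRHL prove every valid triple.*

*Proof.* Finite runs can be coded, so all the sets below are definable.

For the axiomatic system, one proves $[P]\,C\,[\mathsf{post}(C)(P)]$ by induction on $C$, as in [10, 15]. For a loop, $A(n)$ describes the states reached from $P$ by exactly $n$ iterations.

For the cyclic system, take $\bar y$ fresh. Let $I_D$ say that $D$ terminates with final values $\bar y$ for $\bar x$, and let $r_D$ count the remaining steps. This is a certificate for $\{P\wedge I_C\}\,C\,\{\bar x=\bar y\}$. Lemma 5.2, followed by $(\exists)$ on $\bar y$ and consequence, gives $[P]\,C\,[\mathsf{post}(C)(P)]$. ∎

Without multiplication, two fixed triples of linear arithmetic separate the systems.

**Lemma 5.4.** *Let $W=\mathtt{while}\ i<n\ \mathtt{do}\ (s:=s+2i+1;\ i:=i+1)$. The triple*
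$$[i=0\wedge s=0]\ \ W;\,s:=0\ \ [i=n\wedge s=0]$$
*has a cyclic proof in TRHL. If it has an axiomatic proof, then multiplication is definable.*

*Proof.* Let $\bar x=(i,s,n)$, and let $A$ be $i=0\wedge s=0\wedge\bar y=(n,0,n)$. The triple $\{A\}\,W;s:=0\,\{\bar x=\bar y\}$ is provable in THL, with invariant $i\le n\wedge\bar y=(n,0,n)$ and measure $n-i$. By Theorem 4.7 and Lemma 4.5 it has a certificate. Lemma 5.2 and $(\exists)$ on $\bar y$ give the cyclic proof.

Next, whenever $[P]\,W;s:=0\,[Q]$ has an axiomatic proof, some assertion $R$ makes both $[P]\,W\,[R]$ and $[R]\,s:=0\,[Q]$ valid. This follows by induction on the proof, whose last rule is sequencing or structural. Sequencing supplies $R$. For the four structural rules take $R$, $R_1\vee R_2$, $R[\bar t/\bar z]$ and $\exists z.R$ respectively.

For our triple, the first validity gives $R\models s=n^2$. The second shows that $R$ is satisfiable for every value of $n$. Projecting $R$ to $(n,s)$ therefore defines squaring, and Lemma 2.1 applies. ∎

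For the other direction we use the fact that symbolic execution must unfold one loop the right number of times before it reaches the next.

**Lemma 5.5.** *Let*
$$\begin{aligned}W_1&=\mathtt{while}\ s>0\ \mathtt{do}\ (s:=s-1;\ t:=t+1),\\ W_2&=\mathtt{while}\ t>2i\ \mathtt{do}\ (t:=t-(2i+1);\ i:=i+1).\end{aligned}$$
*The triple $[t=0\wedge i=0]\ W_1;W_2\ [s=0\wedge t=0]$ has an axiomatic proof in TRHL. If it has a pre-proof that satisfies (S) and contains only valid triples, then multiplication is definable.*

*Proof.* The rule (RInv), with $A(n)$ taken to be $t=n\wedge i=0$, gives
$$[t=0\wedge i=0]\ W_1\ [s=0\wedge i=0].$$
With $A(n)$ taken to be $s=0\wedge i=n$, it gives
$$[s=0\wedge i=0]\ W_2\ [s=0\wedge t\le2i].$$
Sequencing and consequence complete the axiomatic proof.

Now take a pre-proof as described. Say that a position $(v,\sigma)$ is *pinned at $j$* if every state that satisfies $P_v$ and agrees with $\sigma$ outside $s,t,i$ has $t=j$ and $i=0$. Let $Sq(m,j)$ say that some position $(v,\sigma)$ is pinned at $j$ and has
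$$C_v=W_2,\qquad \sigma(t)=0,\qquad\sigma(i)=m.$$
There are finitely many nodes, so $Sq$ is definable. We show that it is the graph of squaring.

Suppose that $Sq(m,j)$ holds. By validity at $v$, the loop $W_2$ reaches $\sigma$ from a state with $t=j$ and $i=0$. Its iterations preserve $t+i^2$, so $j=m^2$.

Conversely, fix $m$. Start at the root, in a state with $(s,t,i)=(0,0,m)$, and make moves until the program is $W_2$. Until then the program is non-empty and contains $s,t,i$. So a move always exists, and no move changes these three variables.

Each position visited is pinned at the number $j$ of symbolic executions of $t:=t+1$ so far. To see this, consider the values of $(s,t,i)$ that satisfy $P_v$ when the other variables are read from $\sigma$. A move through (Sub) leaves this set unchanged. The other structural rules and the unfolding of $W_1$ replace it by a subset. An assignment replaces it by its image.

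By validity, $\sigma$ is reachable at each stage from a state with $t=j$ and $i=0$. The rest of $W_1$ cannot decrease $t$, so $j\le m^2$. By (S), an infinite sequence of these moves would make $j$ unbounded. Hence we arrive at the program $W_2$, and $Sq(m,j)$ holds for some $j$. ∎

**Theorem 5.6.** *If multiplication is definable, the axiomatic and cyclic systems for TRHL both prove exactly the valid triples. Otherwise neither contains the other.*

*Proof.* Combine Propositions 5.1 and 5.3 with Lemmas 5.4 and 5.5. ∎

With Lemma 2.1, this proves part 3 of Theorem 1.1. In particular, once the loop rule is read as (RInv), a translation of the kind stated in [6, Theorem 5.7] requires multiplication.

**Corollary 5.7.** *Suppose that multiplication is not definable, and fix validity to be that of either TRHL or PRHL. Let $\mathsf A$ be a sound extension of the axiomatic system for TRHL by rules whose conclusions concern single loops. Let $\mathsf C$ be a class of pre-proofs that includes the cyclic proofs in TRHL, and whose members satisfy (S) and contain only valid triples. Then each of $\mathsf A$ and $\mathsf C$ proves a triple that the other does not.*

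*Proof.* The programs in Lemmas 5.4 and 5.5, their components and their residuals terminate from every state. So the two notions of validity agree on them. The lower bound in Lemma 5.4 uses nothing about loop rules beyond soundness, and that in Lemma 5.5 does not use (T). ∎

**Remark 5.8.** One extra rule yields a cyclic system containing both systems. Allow $[P]\,S;D\,[Q]$ to be inferred from $[R]\,D\,[Q]$ whenever $[P]\,S\,[R]$ has already been proved, with moves leaving the state unchanged. The proof of Proposition 5.1 still applies.

Every axiomatic rule now preserves provability, and only (RInv) needs an argument. For a loop $W$ with guard $B$, we prove $[A(n)]\,W\,[\neg B\wedge A(n+m)]$ by splitting the postcondition. If $m=0$, exit the loop. If $m>0$, unfold it, pass over the body with the new rule, and link back through consequence and the substitution $[n+1/n,\ m-1/m]$. The trace $m$, $m-1$, $m$ progresses at the consequence step. Finally substitute $0$ for $n$ and quantify $m$.

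By Theorem 5.6, the extra rule is eliminable exactly when multiplication is definable.

## 6 A decidable assertion language

Condition (It≥) fails in Presburger and Büchi arithmetic, where definable functions grow at most linearly. It remains to show that it is weaker than (It=). Let
$$F_1(n)=2^n,\qquad F_{k+1}(0)=1,\qquad F_{k+1}(n+1)=F_k(F_{k+1}(n)),$$
and let $\mathcal H=(\mathbb N,+,F_1,F_2,\dots)$. We adapt Semenov's quantifier elimination for $(\mathbb N,+,2^x)$ [17]; see also [2]. The idea of making the largest variable linear comes from that work.

Each $F_k$ is strictly increasing and takes powers of two as values. Put $F_k(n)=1$ for $n<0$. A *tower of level $k$* is a function
$$m(x)=F_j(c_j+F_{j+1}(c_{j+1}+\cdots+F_k(c_k+x)\cdots)),\qquad 1\le j\le k,\quad c_i\in\mathbb Z.$$
It is *normal* if $j=1$ and $c_1=0$. Towers are non-decreasing and unbounded.

**Lemma 6.1.** *The following hold, with computable constants and thresholds.*

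- (a) *Every tower eventually satisfies $m(x+1)\ge2m(x)$. It eventually equals $2^c$ times a normal tower of the same level, for some $c\in\mathbb Z$.*
- (b) *Every tower is eventually periodic modulo any $q\geq1$.*
- (c) *Let $m,m'$ be distinct normal towers of the same level, with $c_i>c'_i$ at the largest index where they differ. Then $m(x)/m'(x)\to\infty$.*
- (d) *For normal $m,m'$ of the same level and any $K$, there is $b\in\mathbb N$ with $m(x+b)\ge Km'(x)$ for all large $x$.*
- (e) *If $m,m'$ are normal and $m$ has higher level, then $m(x)/m'(x)\to\infty$.*

*Proof.* (a) Once all arguments are non-negative, $m$ is strictly increasing with powers of two as values. To normalise, use $F_j(u)=F_{j-1}(F_j(u-1))$ and $F_1(c+u)=2^cF_1(u)$.

(b) For $u\ge q$, the residue of $2^u$ modulo $q$ depends only on $u$ modulo $\varphi(q)$, where $\varphi$ is Euler's function. By induction on $q$, the function $F_2$ is eventually constant modulo $q$. Every $F_j$ with $j\ge2$ takes its values among those of $F_2$. The claim follows.

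(c) Here $i\ge2$. The values $U,U'$ of the two subterms headed by $F_i$ eventually satisfy $U\ge2U'$. Each outer function is strictly increasing, so the arguments of $F_1$ differ by at least $U'-\sum_j|c_j-c'_j|$. This tends to infinity.

(d) This is clear at level $1$. At higher levels apply (c) to $m(x+b)$, with $c_k+b>c'_k$.

(e) Write $m(x)=m''(h(x))$, where $h$ is a tower and $m''$ is normal of the level of $m'$. By (a), $h(x)-x\to\infty$. Now use (d). ∎

Terms will be built from $0,1,+$, truncated subtraction, towers, and their inverses $m^{-1}(a)=\min\{n\in\mathbb N:m(n)\ge a\}$. Quantifier-free formulas may use order and congruences.

Call $\phi(\bar x,\bar p)$ *flat* if each variable in $\bar x$ is assigned a level and $\phi$ is a Boolean combination of atoms $\ell\ge0$ and $\ell\equiv0\pmod q$. Here each $\ell$ must be an integer linear combination of variables from $\bar x$, terms in $\bar p$, and towers $m(y)$ with $y\in\bar x$ and $m$ of the level of $y$.

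**Lemma 6.2.** *For flat $\phi$, one can compute a quantifier-free equivalent of $\exists\bar x.\phi$. Moreover, there is a primitive recursive function of $\bar p$ that bounds some solution $\bar x$ whenever a solution exists.*

*Proof.* We use induction on the length of $\bar x$. A variable can be removed, preserving flatness, in two situations.

- **(A)** We know an equation $y=e+c$, with $c\in\mathbb Z$ and $y$ of level $k$. Here $e$ is a term in $\bar p$, or another variable of level $k$, or a tower headed by $F_{k+1}$ in another variable and of that variable's level. Substitute for $y$ and add the conjunct $e+c\ge0$.
- **(B)** No tower in the variable $x$ occurs. Eliminate $x$ as in Presburger arithmetic [9], treating the other summands as free variables. If some value of $x$ works, then so does one that is linearly bounded in those summands.

In both situations the removed variable is bounded by a term in the remaining variables and $\bar p$. So it suffices to split $\phi$ into finitely many cases of these two kinds. Let $N$ be a threshold, chosen at the end to be large enough for all uses of Lemma 6.1. The cases $y=c<N$ are of kind (A), so assume that all variables in $\bar x$ are at least $N$.

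*Step 1: normalising.* Split according to which variable $x$ is largest. By (b), a split on a residue of $x$ removes its towers from all congruences.

In the inequalities, make all towers normal by (a), clear denominators and collect like summands. Write each inequality as $S+t\ge0$, where $t$ is the part depending only on $\bar p$. Let $K\ge2$ be at least twice the sum of the absolute values of the coefficients in any $S$.

*Step 2: comparing towers.* For each two distinct towers $m(y)$ and $m'(y')$ in these inequalities, we arrange that one is known to be at least $K$ times the other. If $y$ and $y'$ are the same variable, this follows from (c). Otherwise, assume that the level of $y$ is at most that of $y'$.

- If $y'$ is $x$ and the levels differ, then $m'(x)\ge Km(x)\ge Km(y)$ by (e).
- Otherwise write $m'(y')=m''(e)$, where $m''$ is normal of the level of $y$, and $e$ is $y'$ or a tower in $y'$. By (d), for suitable $b$ each of the conditions $y\ge e+b$ and $e\ge y+b$ settles the comparison. The remaining cases $y=e+c$, with $|c|<b$, are of kind (A).

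The conditions added contain no tower in $x$. Discard the cases in which the comparisons are cyclic, as these are unsatisfiable. By (a), every tower in $x$ is also at least $Kx$.

*Step 3: deciding inequalities.* Suppose that $S$ contains a tower in $x$. Let $m(w)$ be the largest tower in $S$, with coefficient $a\ne0$. The rest of $S$ has absolute value at most $m(w)/2$. So $S$ has the sign of $a$, and $m(w)/2\le|S|\le Km(w)$. Choose $d$ with $2^d>K$. Then (a) gives
$$m(w-d)<|S|<m(w+d).$$
Let $u=m^{-1}(|t|)$, which is a term in $\bar p$.

- If $w\ge u+d$, then $|S|>|t|$, and the inequality holds iff $a>0$.
- If $w+d<u$, then $|S|<|t|$, and the inequality holds iff $t>0$.
- The remaining cases $w=u+c$, with $|c|\le d$, are of kind (A).

Once every such inequality has been treated, all cases not of kind (A) are of kind (B). ∎

**Theorem 6.3.** *The language $\mathcal H$ has a decidable theory and satisfies (It≥). Over $\mathcal H$, the axiomatic and cyclic systems coincide for THL and are incomparable for TRHL.*

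*Proof.* Given $\exists x.\phi$ with $\phi$ quantifier-free, name every subterm by a new existential variable. Express $b=m(a)$ by $a'=a\wedge b=m(a')$, with $a'$ a further new variable. Express $b=m^{-1}(a)$ by
$$m(b)\ge a\wedge(b=0\vee m(b-1)<a).$$
The graphs of addition and truncated subtraction need only linear atoms. Each variable now occurs under towers of at most one level, so the formula is flat. Lemma 6.2 gives effective quantifier elimination, and hence decidability. In particular, multiplication is not definable.

The same lemma bounds every definable $f:\mathbb N\to\mathbb N$ by a primitive recursive function. By the classical majorisation of such functions by the Ackermann hierarchy, there are $k,c$ with $f(n)\le F_k(n)$ for all $n\ge c$. We may assume $c\ge f(0)$. Put $g(0)=0$ and $g(n)=F_{k+1}(n+c)$ for $n\ge1$. Then $g(1)\ge f(0)$, and $g(n+1)=F_k(g(n))\ge f(g(n))$ for $n\ge1$.

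So (It≥) holds. The remaining claims follow from Theorems 4.7, 4.9 and 5.6. ∎

## 7 Conclusions and future work

Over expansions of $(\mathbb N,+)$, the comparison between cyclic and axiomatic proofs has a different answer in each logic.

- In PHL, cycles never prove new triples.
- In THL, either one numerical measure replaces all cyclic reasoning, or no fixed number of lexicographic components does. Condition (It≥) decides which.
- In TRHL, the two styles are incomparable unless the language contains all of arithmetic.

The closest earlier work is [6], from which we take the proof rules and the translation used in Theorem 4.7. Part 1 of Theorem 1.1 is essentially Floyd's method, Theorem 4.7 rests on Lee's ranking functions [14], and Proposition 5.3 is the expected form of relative completeness. Our contribution lies in the exact criteria, namely Theorems 4.9, 4.12 and 5.6.

For first-order inductive definitions, Berardi and Tatsuta separated cyclic from inductive proof [3], while they and Simpson proved equivalence in the presence of arithmetic [4, 18]. Grotenhuis and Otten translate abstract cyclic proofs into predicate logic with well-founded induction [13]. Their target system can nest inductions freely, whereas Hoare logic allows one for each loop. These works give a counterexample and sufficient conditions, while the conditions here are both necessary and sufficient.

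Incompleteness caused by missing assertions goes back to Wand [19] and to Bergstra and Tucker [5], and the lower bound in Lemma 5.4 is an argument of that kind. Programs like $C_k$ are familiar from length bounds for controlled descending sequences [11, 16]. Such bounds separate measures of different lengths when the growth of definable functions is known. Theorem 4.12 needs no such knowledge.

Two questions remain. One is to characterise the triples provable with the rule of Remark 5.8, which over every decidable assertion language is strictly stronger than both systems for TRHL. The other is to find the corresponding criteria for separation logic, where traces follow inductive predicates rather than numbers.
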